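\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Neural Actor Critic Algorithms Beyond the Kernel Regime:\\ A Second Scaling Limit and the Loss of Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the online actor-critic algorithm with shallow networks of width $N$, normalized by $N^{-\beta}$ with $\beta\in[1/2,1)$. The known limit theorems describe $O(N)$ updates, during which the tangent kernel is frozen. We show that a second limit appears after order $N^{4-2\beta}$ updates. Sampling noise then moves the critic's neurons by order one, according to an explicit nonlinear transport equation that is the same for every $\beta$. This equation also determines the covariance of the critic's error, which has order $1/N$. We obtain two consequences. First, every neuron obeys a conservation law that forces it to become dormant or saturated when the noise persists. Second, the infinite-width limit need not be uniform in time, even on-policy and with a positive definite kernel. For every nondegenerate two-state reward process we construct a smooth Lipschitz activation for which, at every large width, the critic's mean squared error falls to order $1/N$ and then returns to order one within $O(N^{4-2\beta}\log N)$ updates.
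\end{abstract}

\section{Introduction}

Value networks in reinforcement learning are commonly trained for a very long time with a constant learning rate. They keep changing during such runs: units become dormant or saturated \cite{sokar,dohare}, features grow, and good solutions can be lost \cite{dr3}. None of this occurs in the kernel limit of a wide network, where the features never move.

We consider the online actor-critic algorithm in the form studied by Georgoudios, Sirignano and Spiliopoulos \cite{gss}. At a state-action pair $\xi$, the actor and critic networks are
\[
P(\xi)=\frac1{N^\beta}\sum_{i=1}^N B^i\sigma(U^i\cdot\xi),\qquad
Q(\xi)=\frac1{N^\beta}\sum_{i=1}^N C^i\sigma(W^i\cdot\xi).
\]
For $\beta\in(1/2,1)$, that paper expands the outputs after $tN$ updates in powers of $N$, with $t$ bounded. The leading term solves an ODE with a frozen kernel, and the leading random term has size $N^{1/2-\beta}$. It then shows that the critic of the ODE learns the value function as $t\to\infty$. To apply these conclusions to a trained network, one needs to know how long they remain true at a given width, and what replaces them afterwards. We answer both questions for the critic.

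Let $h=\alpha N^{\beta-2}$ be the step size of a single critic neuron, where $\alpha$ is the learning rate constant. Our first result, Theorem \ref{thm:limit}, is that after $s/h^2$ updates the empirical measure of the critic's neurons is close to the solution of
\begin{equation}\label{eq:pde}
\partial_s\nu_s=\nabla\cdot\Big(\nu_s\sum_{\xi,\xi'}\Gamma_s(\xi,\xi')\,\nabla^2\phi_\xi\,\nabla\phi_{\xi'}\Big),\qquad \phi_\xi(c,w)=c\,\sigma(w\cdot\xi).
\end{equation}
The matrix $\Gamma_s$ is computed from the current kernel and policy through a Lyapunov equation. Thus features move for every $\beta<1$, and $\beta$ sets the time at which they do so. Theorem \ref{thm:law} deduces the conservation law
\[
(C_\ell^i)^2+\sum_{k<\ell}|W^i_{k+1}-W^i_k|^2=(C^i_0)^2+o(1).
\]
In other words, every update of a neuron's hidden weight reduces its output weight.

Theorem \ref{thm:loss} follows the algorithm for a further factor $\log N$ in time. It gives two-state examples in which the kernel grows by a factor of order $N$ and the critic's error returns to order one, although the kernel ODE converges exponentially fast. Tsitsiklis and Van Roy \cite{tvr} showed that on-policy temporal difference (TD) learning can fail with a nonlinear approximator, and Agazzi and Lu \cite{al} showed that lazy scaling removes this failure from the averaged dynamics. Our examples show that, for the sampled algorithm, a larger width may only postpone a failure. The use of a spiral in the construction is borrowed from \cite{tvr}.

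The limit theorems closest to ours are \cite{gss}, its predecessor \cite{lsw} for $\beta=1/2$, and \cite{ss} for Q-learning. All three treat $O(N)$ updates. Finite-time bounds for neural TD \cite{cai,cayci,tian} keep the neurons near their initial values by a projection or by tying the width to the horizon. Feature learning by TD is studied in the mean-field scaling in \cite{al,zhang,settai} and for finite-width ReLU critics in \cite{lzzz}. In those works the features respond to the Bellman residual. Here the residual has already reached the noise level when they start to move.

The mechanism itself, a second order drift along a manifold of equilibria, goes back to Katzenberger \cite{katz}. It was developed for stochastic gradient descent in \cite{blanc,dml,lwa}. Li, Wang and Arora \cite{lwa} obtain the limit for a fixed model with independent noise as the learning rate vanishes, and use it to leave the kernel regime in a diagonal linear model. Examples of non-gradient drift appear in \cite{dml,lwa}, and a drift toward sharper minima appears in \cite{xu}. Kumar et al.\ \cite{dr3} derive a related stationarity condition for TD with additive Gaussian noise, and attribute feature growth to backups at actions outside the data. Theorem \ref{thm:loss} shows that growth can occur without such backups. We are not aware of an earlier large-width limit on this time scale, or of an earlier proof that an overparameterized on-policy critic can lose its accuracy at every large width.

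Three difficulties prevent a direct use of these results. First, the dimension grows as the step size shrinks, and the data form a Markov chain controlled by the actor. We use an explicit corrector for each neuron, together with the Poisson equation method of \cite{bmp}. Second, the exploration rate tends to zero, so the Lyapunov equation degenerates. We prove bounds on its solution that are uniform over all policies. Third, Theorem \ref{thm:loss} needs about $\log N$ units of slow time, at the end of which the effective step size no longer tends to zero. We prove an averaging estimate whose errors can be summed over all the intervening scales.

Section \ref{sec:model} gives the model and Section \ref{sec:main} states the results. Section \ref{sec:avg} proves the averaging estimate. Sections \ref{sec:conv}, \ref{sec:asym} and \ref{sec:loss} prove the three theorems. The appendices treat the Lyapunov and Poisson equations.

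\section{The Actor-Critic Model and Assumptions}\label{sec:model}

The state-action space $\mathcal X\times\mathcal A\subset\R^d$ has $m<\infty$ elements, and functions on it are column vectors. The reward is $r$, the transition kernel is $p$, and the discount factor is $\gamma\in(0,1)$. A policy $g$ is \emph{positive} if $g(x,a)>0$ for all $(x,a)$. Its transition matrix and value function are
\[
\PP_g(\xi,(x',a'))=p(x'|\xi)\,g(x',a'),\qquad V^g=(I-\gamma\PP_g)^{-1}r .
\]
We write $|\cdot|$ for Euclidean and operator norms, $\langle f,\nu\rangle=\int f\,d\nu$, and $\mathcal W_1$ for the Wasserstein distance.

The critic's neurons are $\omega^i=(C^i,W^i)$, with empirical measure $\nu^N$, and the actor's are $\theta^i=(B^i,U^i)$. A subscript $k$ denotes the value after $k$ updates. The actor model and the exploration policy are
\[
f_k=\operatorname{Softmax}(P_k),\qquad g_k=\frac{\eta_k}{|\mathcal A|}+(1-\eta_k)f_k,\qquad \eta_k=\frac1{1+\log^2(1+k/N)} .
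\]
Fix $\alpha>0$ and $\beta\in[1/2,1)$, and put $h=\alpha N^{\beta-2}$. With the learning rates of \cite{gss} and $\phi_\xi$ as in \eqref{eq:pde}, the updates are
\begin{align}
\omega^i_{k+1}&=\omega^i_k+h\,\delta_k\nabla\phi_{\xi_k}(\omega^i_k),\qquad \delta_k=r(\xi_k)+\gamma Q_k(\xi_{k+1})-Q_k(\xi_k),\label{eq:critic}\\
\theta^i_{k+1}&=\theta^i_k+\frac{N^{\beta-1}}{N+k}\,Q_k(\tilde\xi_k)\Big(\nabla\phi_{\tilde\xi_k}-\sum_{a}f_k(\tilde x_k,a)\nabla\phi_{(\tilde x_k,a)}\Big)(\theta^i_k).\label{eq:actor}
\end{align}
Let $\mathcal F_k$ be generated by the initial parameters and by $\xi_j,\tilde\xi_j$ for $j\le k$. Given $\mathcal F_k$, the sample $\xi_{k+1}$ has law $\PP_{g_k}(\xi_k,\cdot)$. The actor's samples $\tilde\xi_k=(\tilde x_k,\tilde a_k)$ come from the restarted chain of \cite{gss}, whose law plays no role below. The \emph{critic error} is
\[
e_k=Q_k-V^{g_k}.
\]

\begin{assumption}\label{as:basic}
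\begin{enumerate}
\item $|r(\xi)|\le1$, and $\PP_g$ is irreducible for positive $g$.
\item $\sigma\in C^3(\R)$, and $\sigma',\sigma'',\sigma'''$ are bounded.
\item In each network the initial neurons are i.i.d.\ with a compactly supported law. The critic's law $\nu_0$ is invariant under $(c,w)\mapsto(-c,w)$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{as:indep}
The support $\Omega$ of $\nu_0$ has nonempty interior, and the $m$ functions $w\mapsto\sigma(w\cdot\xi)$ are linearly independent on every nonempty open set.
\end{assumption}

The independence holds if the inputs are nonzero and pairwise non-proportional and $\sigma$ is analytic and not a polynomial. Indeed, a linear relation then extends to $\R^d$, and one directional derivative for each $\xi'\ne\xi$ removes every term except that of $\xi$. This covers the sigmoid, tanh, softplus and GELU.

For a positive policy $g$, let $\pi^g$ be the stationary law of $\PP_g$, and set
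\[
D_g=\diag\pi^g,\qquad M_g=D_g(I-\gamma\PP_g),\qquad
S_g(\xi)=\gamma^2\pi^g(\xi)\operatorname{Var}_{\xi'\sim\PP_g(\xi,\cdot)}V^g(\xi').
\]
We regard $S_g$ as a diagonal matrix. It is the covariance of the TD noise at the true value function. Let $J(\omega)$ be the matrix with columns $\nabla\phi_\xi(\omega)$. The tangent kernel of a measure $\nu$ is $A(\nu)=\langle J^\top J,\nu\rangle$.

\section{Main Results}\label{sec:main}

For a positive definite $A$ and a positive policy $g$, define $\Sigma=\Sigma(A,g)$ and $\Gamma=\Gamma(A,g)$ by
\begin{equation}\label{eq:lyap}
AM_g\Sigma+\Sigma M_g^\top A=AS_gA,\qquad \Gamma=M_g\Sigma A^{-1}.
\end{equation}
Lemma \ref{lem:lyap} shows that these are well defined. Multiplying the first equation by $A^{-1}$ on both sides gives
\begin{equation}\label{eq:sym}
\Gamma+\Gamma^\top=S_g .
\end{equation}
For an $m\times m$ matrix $X$, define the vector field $H_X=\sum_{\xi,\xi'}X(\xi,\xi')\nabla^2\phi_\xi\nabla\phi_{\xi'}$. A \emph{policy path} is a piecewise constant map $s\mapsto\mathsf g_s$ into the positive policies. The characteristic form of \eqref{eq:pde} is
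\begin{equation}\label{eq:limit}
\partial_s\Psi_s=-H_{\Gamma_s}\circ\Psi_s,\quad \Psi_0=\mathrm{id}_\Omega,\qquad
\nu_s=\nu_0\circ\Psi_s^{-1},\qquad \Gamma_s=\Gamma(A(\nu_s),\mathsf g_s).
\end{equation}
We also write $\Sigma_s=\Sigma(A(\nu_s),\mathsf g_s)$.

\begin{proposition}\label{prop:wp}
Under Assumptions \ref{as:basic} and \ref{as:indep}, equation \eqref{eq:limit} has a unique solution on $[0,\infty)$ for every policy path. For each $T$, the supremum and Lipschitz constant of $\Psi_s$ and the norm of $A(\nu_s)^{-1}$ are bounded uniformly over $s\le T$ and over all policy paths.
\end{proposition}

\begin{theorem}[Second scaling limit]\label{thm:limit}
Let Assumptions \ref{as:basic} and \ref{as:indep} hold, and solve \eqref{eq:limit} with the policy path $\mathsf g_s=g_{\lfloor s/h^2\rfloor}$ generated by the actor. For every $T<\infty$ and $0<s_1<s_2<\infty$, the following limits hold in probability as $N\to\infty$:
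\begin{gather}
\sup_{s\le T}\Big(\max_{i\le N}\big|\omega^i_{\lfloor s/h^2\rfloor}-\Psi_s(\omega^i_0)\big|+\mathcal W_1\big(\nu^N_{\lfloor s/h^2\rfloor},\nu_s\big)\Big)\to0,\label{eq:conv}\\
h^2\sum_{s_1\le kh^2<s_2}N\,e_ke_k^\top-\alpha\int_{s_1}^{s_2}\Sigma_s\,ds\to0 .\label{eq:cov}
\end{gather}
\end{theorem}

\begin{remark}
The theorem does not require the actor to converge, and it does not identify the actor's policy. With a single action the limit is deterministic. By \eqref{eq:cov}, the critic's root mean square error on this time scale is $O(N^{-1/2})$ for every $\beta$. The larger initial fluctuation of size $N^{1/2-\beta}$ has disappeared from it.
\end{remark}

\begin{remark}
By \eqref{eq:sym}, the off-diagonal part of $\Gamma$ is antisymmetric. For any ordering of the inputs,
\[
H_\Gamma=\frac14\nabla\sum_\xi S_g(\xi)|\nabla\phi_\xi|^2+\sum_{\xi<\xi'}\Gamma(\xi,\xi')\big(\nabla^2\phi_\xi\nabla\phi_{\xi'}-\nabla^2\phi_{\xi'}\nabla\phi_\xi\big).
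\]
The first term is the regularizer familiar from label noise \cite{blanc,dml,lwa}. The second is a sum of Lie brackets. It is responsible for Theorem \ref{thm:loss}.
\end{remark}

\begin{theorem}[Conservation law]\label{thm:law}
Let Assumptions \ref{as:basic} and \ref{as:indep} hold.
\begin{enumerate}
\item[(a)] For every $T<\infty$, in probability,
\[
\max_{i\le N}\ \max_{\ell\le T/h^2}\Big|(C^i_\ell)^2+\sum_{k<\ell}|W^i_{k+1}-W^i_k|^2-(C_0^i)^2\Big|\to0 .
\]
\item[(b)] For any policy path, every trajectory $(c_s,w_s)$ of \eqref{eq:limit} satisfies
\[
c_s=c_0\exp\Big(-\frac12\int_0^s\sum_\xi S_{\mathsf g_u}(\xi)\,|\xi|^2\sigma'(w_u\cdot\xi)^2\,du\Big).
\]
\item[(c)] If $\sigma$ is bounded, then $\sup_{s\ge0}|\Sigma_s|<\infty$. If $z\sigma'(z)-\sigma(z)$ and $z\sigma''(z)$ are bounded and $\inf_{s,\xi}S_{\mathsf g_s}(\xi)>0$, then $\sup_{T\ge1}T^{-1}\int_0^T|\Sigma_s|\,ds<\infty$.
\end{enumerate}
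\end{theorem}

By (b), each neuron either becomes dormant, meaning $c_s\to0$, or is saturated on the noisy inputs, meaning that the integral in (b) converges. Part (b) also shows that the motion is nontrivial. If $\sigma'$ has no zeros, the inputs are nonzero and $\inf_g\tr S_g>0$, then by any time $s>0$ every output weight has lost a fraction of its size that is bounded below independently of $N$.

Part (c) covers the sigmoid and tanh, and also softplus and GELU when the noise is nondegenerate. For general Lipschitz activations the error can instead grow until the limit theorem breaks down.

\begin{theorem}[Loss of accuracy]\label{thm:loss}
Consider any process with one action and two states, with inputs $\xi=\pm1\in\R$, positive transition probabilities, and distinct rewards in $[-1,1]$. There exist a smooth activation $\sigma$ with bounded derivatives of every order $\ge1$, a compactly supported density for $W_0^i$, and $\rho>1$ with the following property.

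For every $\alpha>0$ and $\beta\in[1/2,1)$ there are constants $c_*,\eps_*,K>0$ such that the following holds whenever $C_0^i$ is independent of $W^i_0$ with a symmetric law on $[-c_*,c_*]$. The kernel $A(\nu_0)$ is positive definite. Let $j_N$ be the largest $j$ with $\alpha\rho^{2j}/N\le\eps_*$. With probability tending to one, there are times $0=k_0<k_1<\dots<k_{j_N+1}$ with $K^{-1}\le h^2(k_{j+1}-k_j)\le K$ and
\begin{equation}\label{eq:growth}
\frac1K\,\frac{\rho^{2j}}N\le\frac1{k_{j+1}-k_j}\sum_{k=k_j}^{k_{j+1}-1}|Q_k-V|^2\le K\,\frac{\rho^{2j}}N,\qquad 1\le j\le j_N .
\end{equation}
In particular, the mean squared error is of order $1/N$ for $j=1$. For $j=j_N$ it is bounded below by a positive constant independent of $N$, and $k_{j_N+1}=O(N^{4-2\beta}\log N)$.
\end{theorem}

\begin{remark}
Here the kernel ODE is $\dot Q=-\alpha A(\nu_0)M(Q-V)$, and all its solutions tend to $V$ exponentially fast. The network therefore does not converge to it uniformly in time. The activation is unbounded, oscillates, and is built for the given process. We do not claim that the error tends to infinity. Cutting $\sigma$ off far from the origin gives a bounded activation, as required in \cite{gss}, for which \eqref{eq:growth} holds up to any prescribed $j$.
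\end{remark}

\section{Averaging on the Slow Time Scale}\label{sec:avg}

\subsection{Pre-Limit Equations}

Let $\one_\xi$ be the coordinate vectors of $\R^m$ and put $z_k=\delta_k\one_{\xi_k}$. Let $\kappa_0=N^{\beta-1}$. We study the recursion
\begin{equation}\label{eq:rec}
\omega^i_{k+1}=\omega^i_k+hJ(\omega^i_k)z_k,\qquad Q_k=\kappa^{-1}\langle\phi,\nu^N_k\rangle,\qquad \eps\kappa=h,
\end{equation}
in which $\eps$ is the effective step size of the output. We need two cases.

\smallskip
\noindent\textbullet\ Case I is the algorithm of Section \ref{sec:model}, with $\kappa=\kappa_0$ and $\eps=\alpha/N$. Put $\iota_k=(1+\eps k)^{-1}$ and $k_*=\lceil\eps^{-3/2}\kappa_0^{-1}\rceil$.

\noindent\textbullet\ Case II has a single action and $\alpha/N\le\eps\le\eps_*$, so that $\kappa\le\kappa_0$. Put $\iota_k=0$ and $k_*=0$. This case arises by rescaling in Section \ref{sec:loss}.
\smallskip

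In both cases set
\[
b_k=\sqrt\eps+\iota_k,\qquad Y=\kappa_0^{-1/100},\qquad L=\lceil\kappa_0^{-1/2}/\eps\rceil .
\]
Here $b_k$ is the natural size of $e_k$, the factor $Y$ allows for its fluctuations, and $L$ is a block length. Write $A_k=A(\nu^N_k)$, and let $V_k,M_k,S_k,\Sigma_k,\Gamma_k$ be evaluated at $(A_k,g_k)$. Fix $R,T<\infty$. Let $\tau$ be the smaller of $\lfloor T/h^2\rfloor$ and the first $k$ at which $\lambda_{\min}(A_k)<1/R$ or a neuron of either network has norm greater than $R$. Note that $\tau=O(N^3)$.

The letter $K$ and the symbol $O(\cdot)$ stand for constants independent of $N$, $\eps$, $k$ and $i$. The letter $\Lambda$ stands for a bound of the form $K(\log N)^K$ in Case I, and for $K$ in Case II. Both may change between occurrences. We take $N$ large and $\eps_*$ small, so that each of the finitely many products $\Lambda\sqrt\eps$ below is as small as required.

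Define the drift
\begin{equation}\label{eq:F}
F_k=-H_{\Gamma_k}+J\mathsf p_k,\qquad \mathsf p_k=A_k^{-1}\langle J^\top H_{\Gamma_k},\nu^N_k\rangle .
\end{equation}
By Lemma \ref{lem:lyap}, $|F_k(\omega_k^i)|\le K$ for $k<\tau$.

\begin{proposition}\label{prop:avg}
Let parts 1 and 2 of Assumption \ref{as:basic} hold. Start \eqref{eq:rec} from any state with $|e_0|\le Y^{1/2}b_0$. There is $\mathcal E=\Lambda\sqrt\eps+\kappa_0^{1/10}$ such that, with probability at least $1-1/N$, for all $\ell\le\tau$ and $i\le N$,
\begin{gather}
|e_\ell|\le Yb_\ell,\qquad\text{and}\qquad |e_\ell|\le Y^{1/2}b_\ell\ \text{ if }\ell\ge L,\label{eq:a1}\\
\Big|\omega^i_\ell-\omega^i_0-h^2\sum_{k<\ell}F_k(\omega^i_k)\Big|\le\mathcal E,\label{eq:a2}\\
\Big|h^2\sum_{k_*\le k<\ell}\big(\eps^{-1}e_ke_k^\top-\Sigma_k\big)\Big|\le\mathcal E,\label{eq:a3}\\
\Big|\sum_{k<\ell}|W^i_{k+1}-W^i_k|^2-h^2\sum_{k<\ell}\sum_\xi S_k(\xi)|\nabla_w\phi_\xi(\omega^i_k)|^2\Big|\le\mathcal E.\label{eq:a4}
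\end{gather}
\end{proposition}

The rest of this section proves the proposition. Write $\Delta x_k=x_{k+1}-x_k$. The Bellman equation for $V_k$ gives
\begin{equation}\label{eq:z}
z_k=n_k-\widehat M_ke_k,
\end{equation}
where
\[
n_k=\gamma\big(V_k(\xi_{k+1})-\PP_{g_k}V_k(\xi_k)\big)\one_{\xi_k},\qquad
\widehat M_k=\one_{\xi_k}(\one_{\xi_k}-\gamma\one_{\xi_{k+1}})^\top .
\]
The $n_k$ are bounded martingale differences. The stationary means of $\widehat M_k$ and $n_kn_k^\top$ are $M_k$ and $S_k$. Since $1/\eta_k\le K\log^2N$ in Case I, Lemma \ref{lem:poisson} gives $\min\pi^{g_k}\ge1/\Lambda$ and
\begin{equation}\label{eq:poisson}
\widehat M_k=M_k+\mathcal M_k-\Delta G_k+O(\Lambda|\Delta g_k|),\qquad |\mathcal M_k|+|G_k|\le\Lambda .
\end{equation}
Here $G_k$ is $\mathcal F_k$-measurable and $\E[\mathcal M_k|\mathcal F_k]=0$. The matrix $n_kn_k^\top$ has a decomposition of the same form. By \eqref{eq:sector}, we also have $x^\top M_kx\ge|x|^2/\Lambda$.

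Let $\tau'$ be the smaller of $\tau$ and the first $k$ with $|e_k|>Yb_k$. For $k<\tau'$ we have $|z_k|\le K(1+|e_k|)\le KY$, and each neuron moves by $o(1)$ in one step. The bounds defining $\tau$ therefore hold at step $k+1$ with $2R$ in place of $R$. The softmax and the map $g\mapsto V^g$ are Lipschitz, so \eqref{eq:rec}, \eqref{eq:actor} and the formula for $\eta_k$ give
\begin{equation}\label{eq:incr}
|\Delta\omega^i_k|+|\Delta A_k|\le K\eps\kappa_0Y,\qquad |\Delta g_k|+|\Delta V_k|\le K\eps\iota_k(1+|e_k|).
\end{equation}
For a matrix $X$, let $\mathcal T_X(\omega)\in\R^m$ have entries
\[
\mathcal T_X(\zeta)=\sum_{\xi,\xi'}X(\xi,\xi')\,\nabla\phi_\xi^\top\,\nabla^2\phi_\zeta\,\nabla\phi_{\xi'} .
\]
It vanishes when $X$ is antisymmetric. With $Z_k=z_kz_k^\top$, Taylor's formula gives
\begin{equation}\label{eq:de}
\Delta e_k=\eps A_kz_k+\mathcal R_k,\qquad \mathcal R_k=\tfrac12\eps h\langle\mathcal T_{Z_k},\nu^N_k\rangle-\Delta V_k+O(\eps h^2Y^3).
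\end{equation}
In particular,
\begin{equation}\label{eq:rem}
|\mathcal R_k|\le K\eps^2\kappa_0Y^2+K\eps\iota_k(1+|e_k|),\qquad |\Delta e_k|\le K\eps(1+|e_k|).
\end{equation}

\subsection{Analysis of the Critic Error}

We first prove \eqref{eq:a1}. Define
\[
\mathcal V_k=e_k^\top A_k^{-1}e_k-2\eps\,e_k^\top G_ke_k .
\]
Since $\Lambda\eps$ is small, $|e_k|^2/K\le\mathcal V_k\le K|e_k|^2$ for $k\le\tau'$. Let $k<\tau'$. By \eqref{eq:de},
\[
\Delta(e_k^\top A_k^{-1}e_k)=2\eps\,e_k^\top z_k+O\big(|e_k||\mathcal R_k|+|\Delta e_k|^2+|\Delta A_k||e_{k+1}|^2\big).
\]
Insert \eqref{eq:z} and \eqref{eq:poisson}. The term $2\eps\,e_k^\top\Delta G_k\,e_k$ cancels against the increment of the second part of $\mathcal V_k$, leaving an error $\Lambda\eps|\Delta e_k|(|e_k|+|\Delta e_k|)$. By \eqref{eq:incr} and \eqref{eq:rem},
\begin{align*}
\E[\Delta\mathcal V_k|\mathcal F_k]&\le-2\eps\,e_k^\top M_ke_k+K\eps\big(b_k|e_k|+\iota_k|e_k|^2\big)+\Lambda\eps^2+\Lambda\eps(\eps+\kappa_0Y)|e_k|^2\\
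&\le\eps(K\iota_k-\lambda)\mathcal V_k+\Lambda\eps b_k^2,
\end{align*}
for a deterministic $\lambda\in(0,1)$ with $1/\lambda\le\Lambda$. The same expansion gives $|\Delta\mathcal V_k|\le\Lambda\eps(|e_k|+|e_k|^2+\eps)$.

Put $\mathcal U_k=1+\mathcal V_k/b_k^2$. Since $b_k\ge\sqrt\eps$ and $1\le b_k/b_{k+1}\le1+\eps\iota_k$,
\[
\E[\Delta\mathcal U_k|\mathcal F_k]\le\eps(K\iota_k-\lambda)\mathcal U_k+\Lambda\eps,\qquad
|\Delta\mathcal U_k|\le\Lambda\big(\sqrt{\eps\,\mathcal U_k}+\eps\,\mathcal U_k\big)\le\tfrac12\mathcal U_k .
\]
Take $q=600/(1-\beta)$, so that $Y^q=N^6$. Taylor's formula and then Young's inequality give
\begin{align*}
\E[\mathcal U_{k+1}^q|\mathcal F_k]&\le\big(1+q\eps(K\iota_k-\lambda)+\Lambda\eps^2\big)\mathcal U_k^q+\Lambda\eps\,\mathcal U_k^{q-1}\\
&\le\big(1+\eps(K\iota_k-\lambda)\big)\mathcal U_k^q+\Lambda\eps .
\end{align*}
The sum of $K\eps\iota_k$ over the indices with $K\iota_k>\lambda/2$ is at most $K\log(K/\lambda)$. Hence any product of $j$ consecutive factors $1+\eps(K\iota_k-\lambda)$ is at most $\Lambda\exp(-\lambda\eps j/2)$. Since $\mathcal U_0\le KY$, iteration yields
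\[
\E\big[\mathcal U_k^q;\,k\le\tau'\big]\le\Lambda\big(1+Y^q\exp(-\lambda\eps k/2)\big).
\]
The right side is at most $\Lambda Y^q$ for all $k$, and at most $\Lambda$ for $k\ge L$. A violation of the first bound in \eqref{eq:a1} forces $\mathcal U_k\ge Y^2/K$, and a violation of the second forces $\mathcal U_k\ge Y/K$. On $\{k\le\tau'\}$, each has probability at most $\Lambda N^{-6}$. We sum over the $O(N^3)$ steps. Outside an event of probability $N^{-2}$, we get $\tau'=\tau$ and \eqref{eq:a1}.

\subsection{Analysis of the Parameter Process}

To first order, the motion of each neuron is determined by that of the output. We subtract this part by setting
\[
u_k=A_k^{-1}e_k,\qquad \tilde\omega^i_k=\omega^i_k-\kappa J(\omega^i_k)u_k,\qquad X_k=\eps^{-1}u_{k+1}z_k^\top .
\]
Then $|\tilde\omega^i_k-\omega^i_k|\le K\kappa_0Y$. For $k<\tau'$, Taylor's formula gives
\begin{align*}
\big(J(\omega^i_{k+1})-J(\omega^i_k)\big)u_{k+1}&=\eps hH_{X_k}(\omega^i_k)+O(h^2Y^3),\\
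(\Delta A_k)u_{k+1}&=\eps h\langle J^\top H_{X_k}+\mathcal T_{X_k},\nu^N_k\rangle+O(h^2Y^3).
\end{align*}
We also have the exact identity
\begin{equation}\label{eq:du}
\Delta u_k=\eps z_k+A_k^{-1}\big(\mathcal R_k-(\Delta A_k)u_{k+1}\big).
\end{equation}
Since $\eps\kappa=h$, the term $hJz_k$ cancels in $\Delta\tilde\omega^i_k$. What remains is
\begin{equation}\label{eq:corr}
\Delta\tilde\omega^i_k=h^2\mathcal L^i_k(X_k,Z_k)+\kappa J(\omega^i_k)A_k^{-1}\Delta V_k+O(\kappa_0h^2Y^3),
\end{equation}
where
\[
\mathcal L^i_k(X,Z)=-H_X(\omega^i_k)+J(\omega^i_k)A_k^{-1}\big\langle J^\top H_X+\mathcal T_{X-Z/2},\nu^N_k\big\rangle .
\]
The linear map $\mathcal L^i_k$ is $\mathcal F_k$-measurable and bounded, and it changes by at most $K\eps\kappa_0Y$ per step. By \eqref{eq:sym}, $\Gamma_k-S_k/2$ is antisymmetric, so
\begin{equation}\label{eq:LF}
\mathcal L^i_k(\Gamma_k,S_k)=F_k(\omega^i_k).
\end{equation}
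By \eqref{eq:incr}, the last two terms of \eqref{eq:corr} contribute at most $K\kappa_0Y^3\log N$ in total. It remains to replace $(X_k,Z_k)$ by $(\Gamma_k,S_k)$.

\subsection{Analysis of the Martingale Terms and Proof of Proposition \ref{prop:avg}}

Divide the steps $k\ge k_*$ into consecutive blocks of length $L$. Consider a block that starts at $l$ and lies before $\tau'$, and denote averages over it by a bar. Put $y_k=e_k/\sqrt\eps$ and $\overline\Sigma=\overline{y_ky_k^\top}$. On the block, $\iota_k\le\sqrt\eps\,\kappa_0$. Hence \eqref{eq:de} and \eqref{eq:rem} give
\begin{equation}\label{eq:y}
|y_k|\le2Y,\qquad \Delta y_k=\sqrt\eps A_kz_k+O(\eps\kappa_0Y^2),\qquad |\Delta(y_ky_k^\top)|\le K\sqrt\eps\,(1+|y_k|^2).
\end{equation}
The function $x^\top A_k^{-1}x$ shows that $|\exp(-tA_kM_k)|\le K\exp(-t/\Lambda)$. The Lyapunov operator in \eqref{eq:lyap} therefore has an inverse of norm at most $\Lambda$. By \eqref{eq:incr} and Lemma \ref{lem:poisson}, each of $\omega_k^i$, $A_k$, $g_k$, $M_k$, $S_k$, $\Sigma_k$, $\Gamma_k$ and $\mathcal L^i_k$ varies by at most $\Lambda\kappa_0^{1/2}Y$ over the block.

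Every martingale difference used below is bounded by $\Lambda Y^2\eps^{-1/2}$ after multiplication by the indicator of $\{k<\tau'\}$. We always keep its adapted coefficients unfrozen. Counting blocks and neurons, there are polynomially many such sums. By the Azuma--Hoeffding inequality, outside an event of probability $N^{-2}$ all their block averages are at most
\[
\Lambda Y^2(\eps L)^{-1/2}\log N\le\kappa_0^{1/8}.
\]
We write $\approx$ for equality up to an error $\Lambda\sqrt\eps\,(1+\tr\overline\Sigma)+\Lambda\kappa_0^{1/8}$.

Multiply \eqref{eq:poisson} by $y_ky_k^\top$ and sum the term with $\Delta G_k$ by parts. The boundary terms contribute at most $\Lambda Y^2/L$, and \eqref{eq:y} controls the rest. Also $Z_k=n_kn_k^\top+O(\sqrt\eps\,(1+|y_k|^2))$, and we use the Poisson decomposition of $n_kn_k^\top$. We obtain
\begin{equation}\label{eq:blk}
\overline{\widehat M_ky_ky_k^\top}\approx M_l\overline\Sigma,\qquad \overline{Z_k}\approx S_l .
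\end{equation}
Next, \eqref{eq:z} and \eqref{eq:y} give
\begin{align*}
\eps^{-1}\Delta(y_ky_k^\top)={}&\eps^{-1/2}\big(A_kn_ky_k^\top+y_kn_k^\top A_k\big)-A_k\widehat M_ky_ky_k^\top-y_ky_k^\top\widehat M_k^\top A_k\\
&+A_kZ_kA_k+O(\kappa_0Y^3).
\end{align*}
The left side telescopes, with average $O(Y^2/(\eps L))$. The first term on the right is a martingale difference. Thus
\[
A_lM_l\overline\Sigma+\overline\Sigma M_l^\top A_l\approx A_lS_lA_l,
\]
and inverting the Lyapunov operator gives $\overline\Sigma\approx\Sigma_l$. Since $|\Sigma_l|\le K$ and $\Lambda\sqrt\eps$ is small, it follows that $\tr\overline\Sigma\le K$. All errors denoted by $\approx$ are therefore at most $\Lambda\sqrt\eps+\Lambda\kappa_0^{1/8}$.

On the block, \eqref{eq:du} gives $\Delta u_k=\eps z_k+O(\eps^{3/2}\kappa_0Y^2)$. Hence
\[
X_k=\eps^{-1/2}A_k^{-1}y_kn_k^\top+X_k',\qquad X'_k=Z_k-A_k^{-1}y_ky_k^\top\widehat M_k^\top+O(\kappa_0Y^3).
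\]
The first term remains a martingale difference after $\mathcal L^i_k(\cdot,0)$ is applied. For the second, $|X'_k|\le KY^2$, and \eqref{eq:blk} and \eqref{eq:sym} give $\overline{X'_k}\approx S_l-\Gamma_l^\top=\Gamma_l$. By \eqref{eq:LF},
\[
\overline{\mathcal L^i_k(X_k,Z_k)}\approx\mathcal L^i_l(\Gamma_l,S_l)\approx\overline{F_k(\omega^i_k)} .
\]
The blocks contain at most $T/h^2$ steps in all, so their total error in \eqref{eq:corr} is at most $\Lambda\sqrt\eps+\Lambda\kappa_0^{1/8}$.

The remaining steps are those with $k<k_*$ and those of one incomplete block. Over these steps, $\eps\sum b_k\le K/\kappa_0$. At each of them,
\[
h^2\big(1+|X_k|+|Z_k|\big)\le Kh^2Y^2b_k/\eps\le K\kappa_0^2Y^2\eps b_k .
\]
They therefore contribute at most $K\kappa_0Y^2$. This proves \eqref{eq:a2}. In the same way, \eqref{eq:a3} follows from $\overline\Sigma\approx\Sigma_l$. Finally, \eqref{eq:a4} follows from $\overline{Z_k}\approx S_l$, because
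\[
|\Delta W^i_k|^2=h^2\sum_\xi Z_k(\xi,\xi)\,|\nabla_w\phi_\xi(\omega^i_k)|^2 .
\]
This completes the proof of Proposition \ref{prop:avg}. \qed

\medskip
We record one consequence. Apply Taylor's formula along the sequence $\omega^i_0+h^2\sum_{k<\ell}F_k(\omega_k^i)$, whose increments are $O(h^2)$. For every fixed $C^2$ function $\varphi$, \eqref{eq:a2} gives
\begin{equation}\label{eq:test}
\varphi(\omega^i_\ell)-\varphi(\omega^i_0)=h^2\sum_{k<\ell}(\nabla\varphi\cdot F_k)(\omega^i_k)+O(\mathcal E).
\end{equation}

\section{Convergence to the Limit Equation}\label{sec:conv}

Write $\sigma_\xi=\sigma(w\cdot\xi)$, and similarly for the derivatives of $\sigma$. By \eqref{eq:sym}, the two components of $H_\Gamma$ are
\begin{equation}\label{eq:H}
H^c_\Gamma=\frac c2\sum_\xi S_g(\xi)|\xi|^2(\sigma'_\xi)^2,\qquad
H^w_\Gamma=\sum_{\xi,\xi'}\Gamma(\xi,\xi')\big(\sigma'_\xi\sigma_{\xi'}+c^2\sigma''_\xi\sigma'_{\xi'}\,\xi\cdot\xi'\big)\xi .
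\end{equation}

\subsection{Existence and Uniqueness of the Solution}

\begin{proof}[Proof of Proposition \ref{prop:wp}]
View \eqref{eq:limit} as an ODE in $C(\Omega;\R^{1+d})$. By Lemma \ref{lem:lyap}, its right side is locally Lipschitz on the open set where the kernel is positive definite. This set contains $\Psi_0$ by Assumption \ref{as:indep}. It suffices to prove the stated bounds on the part of $[0,T]$ where the solution exists.

Lemma \ref{lem:lyap} bounds $\Gamma_s$ independently of the kernel and the policy. By \eqref{eq:H}, $|c_s|$ is nonincreasing and $|\dot w_s|\le K(1+|w_s|)$. All trajectories thus stay in a fixed ball, on which $H_{\Gamma_s}$ is uniformly Lipschitz. By Gr\"onwall's inequality, $\Psi_s$ is bi-Lipschitz with a constant independent of the policy path.

The maps from $\Omega$ to this ball with this bi-Lipschitz constant form a compact set in the uniform norm. For each such map $\Psi$, the set $\Psi(\Omega)$ has nonempty interior, by invariance of domain. If $x^\top A(\nu_0\circ\Psi^{-1})x=0$, then $\sum_\xi x_\xi\sigma(w\cdot\xi)$ vanishes on $\Psi(\Omega)$, so $x=0$. By compactness, the least eigenvalue of the kernel has a uniform positive lower bound.
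\end{proof}

In \eqref{eq:H}, $H^c_\Gamma$ is odd in $c$ and $H^w_\Gamma$ is even. Hence $\nu_s$ remains invariant under $c\mapsto-c$. The function $J^\top H_\Gamma$ is odd in $c$, so
\begin{equation}\label{eq:odd}
\langle J^\top H_{\Gamma_s},\nu_s\rangle=0 .
\end{equation}

\subsection{Proof of Theorem \ref{thm:limit}}

We may assume $T>s_2$. Choose $R$ so that $|\Psi_s|\le R/2$ and $A(\nu_s)\ge(2/R)I$ for all $s\le T$ and all policy paths, and so that the actor's initial neurons have norm at most $R/2$. Since $\E|Q_0|^2\le KN^{1-2\beta}$ and $b_0\ge1$, Proposition \ref{prop:avg} applies in Case I with probability tending to one.

Let $\mathsf d_k=\max_i|\omega^i_k-\Psi_{kh^2}(\omega^i_0)|$ and $\mathsf w_N=\mathcal W_1(\nu^N_0,\nu_0)$. Then $\mathsf w_N\to0$ in probability. Since $\Psi_s$ is uniformly Lipschitz,
\[
\mathcal W_1(\nu^N_k,\nu_{kh^2})\le\mathsf d_k+K\mathsf w_N .
\]
This bound is pathwise, so the dependence of the policy path on the initialization causes no difficulty. For $k<\tau$ and $kh^2\le s<(k+1)h^2$, Lemma \ref{lem:lyap} and \eqref{eq:odd} give
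\[
\big|F_k(\omega^i_k)+H_{\Gamma_s}(\Psi_s(\omega^i_0))\big|\le K(\mathsf d_k+\mathsf w_N+h^2).
\]
The constant has no logarithmic factor, because Lemma \ref{lem:lyap} is uniform over policies. By \eqref{eq:a2} and Gr\"onwall's inequality, $\max_{k\le\tau}\mathsf d_k\le K(\mathcal E+\mathsf w_N)\to0$.

By \eqref{eq:actor} and \eqref{eq:a1}, the actor's neurons move by at most $K\kappa_0Y\log N$ up to time $\tau$. None of the bounds defining $\tau$ is therefore violated, and $\tau=\lfloor T/h^2\rfloor$ with probability tending to one. This proves \eqref{eq:conv}. Then \eqref{eq:cov} follows from \eqref{eq:a3}, the uniform Lipschitz continuity of $\Sigma$ in $A$, and $h^2k_*\to0$. \qed

\section{Asymptotics of the Limit Equation}\label{sec:asym}

\begin{proof}[Proof of Theorem \ref{thm:law}]
Part (b) is the first formula in \eqref{eq:H}. It can be written as
\[
\frac d{ds}c_s^2=-\sum_\xi S_{\mathsf g_s}(\xi)\,|\nabla_w\phi_\xi(c_s,w_s)|^2 .
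\]
Together with \eqref{eq:a4} and \eqref{eq:conv}, this gives (a).

For (c), Lemma \ref{lem:lyap} and (b) give
\[
|\Sigma_s|\le K|A(\nu_s)|\le K\Big(1+\sum_\xi\langle\sigma_\xi^2,\nu_s\rangle\Big),
\]
with $K$ independent of $s$. This settles the bounded case. In the second case we use approximate homogeneity, in the spirit of \cite{bb}. By \eqref{eq:H} and \eqref{eq:sym},
\[
\frac12\frac d{ds}|w_s|^2=-\frac12\sum_\xi S_{\mathsf g_s}(\xi)\sigma_\xi^2+O\Big(1+\sum_\xi|\sigma_\xi|\Big)\le K-\frac1K\sum_\xi\sigma_\xi^2 .
\]
Hence $\int_0^T\sum_\xi\sigma_\xi^2\,ds\le K(1+T)$ along every trajectory, which proves the claim.
\end{proof}

\section{Loss of Accuracy: Proof of Theorem \ref{thm:loss}}\label{sec:loss}

We construct an activation for which the drift carries all neurons outward along a spiral, at a common speed in a suitable coordinate. After one turn the network is a larger copy of itself, with a larger effective step size.

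\subsection{Construction of the Activation}

The rewards are distinct, so $V$ is not constant and the diagonal matrix $S$ is positive definite. Every irreducible two-state chain is reversible, so $M$ is symmetric. Its off-diagonal entry is negative. Put
\[
\check A=S^{1/2}AS^{1/2},\qquad \check M=S^{-1/2}MS^{-1/2},\qquad \mathsf R=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
\]
By \eqref{eq:sym}, $S^{-1/2}\Gamma S^{-1/2}=\frac12I-\varpi(A)\mathsf R$ for a scalar $\varpi(A)$. The matrix $\Gamma AM=M\Sigma M$ is symmetric, so $\tr\big(\mathsf R(\frac12I-\varpi\mathsf R)\check A\check M\big)=0$. Therefore
\[
\varpi(A)=-\frac{\tr(\mathsf R\check A\check M)}{2\tr(\check A\check M)} .
\]
This function is continuous and homogeneous of degree zero. At $\check A=\diag(5/8,3/8)$ it takes the value $\varpi_*=-\check M_{12}/(8\tr(\check A\check M))$, which is positive.

Let $\mu>0$ be small and $\rho=\exp(2\pi\mu)$. Define
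\[
\chi(t)=1+\tfrac12\cos2t,\qquad \mathbf v(t)=(\cos t,\sin t)^\top,\qquad w(t)=\int_{-\infty}^te^{\mu u}\sqrt{\chi(u)}\,du .
\]
The function $w(\cdot)$ is a diffeomorphism of $\R$ onto $(0,\infty)$, with $w(t+2\pi)=\rho w(t)$. Write $\psi(w)=(\sigma(w),\sigma(-w))^\top$. Define $\sigma(z)$ for $|z|\ge w(-2\pi)$ by
\begin{equation}\label{eq:sigma}
\psi(w(t))=e^{\mu t}S^{-1/2}\mathbf v(t),\qquad t\ge-2\pi,
\end{equation}
and extend it smoothly to $\R$. Then $\sigma(\rho z)=\rho\sigma(z)$ for $|z|\ge w(-2\pi)$, so all derivatives of order at least one are bounded. Define the \emph{phase} of a positive hidden weight by
\[
\Theta(w(t))=\int_0^t\chi(u)\,du,\qquad\text{so that}\qquad\Theta(\rho w)=\Theta(w)+2\pi .
\]
At $w=w(t)$ we have $\Theta'=\sqrt\chi\,e^{-\mu t}$ and $\psi'=\chi^{-1/2}S^{-1/2}(\mu\mathbf v+\mathsf R\mathbf v)$. Consequently,
\begin{equation}\label{eq:rigid}
-\Theta'\,\psi'^\top\Gamma\psi=-(\mu\mathbf v+\mathsf R\mathbf v)^\top\big(\tfrac12\mathbf v-\varpi(A)\mathsf R\mathbf v\big)=\varpi(A)-\frac\mu2 .
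\end{equation}
By \eqref{eq:H}, the left side is the phase velocity of a neuron with $c=0$. It does not depend on $w$.

For $a\ge-1$, let $\bar\nu_a$ be the law of $(0,w)$ when $\Theta(w)$ is uniform on $[a,a+2\pi]$. If $\Theta(w(t_a))=a$, then
\[
S^{1/2}A(\bar\nu_a)S^{1/2}=\frac1{2\pi}\int_{t_a}^{t_a+2\pi}e^{2\mu t}\,\mathbf v\mathbf v^\top\chi\,dt=e^{2\mu t_a}\big(\diag(5/8,3/8)+O(\mu)\big),
\]
uniformly in $a$. Fix $\mu$ so small that these matrices are positive definite and
\begin{equation}\label{eq:speed}
\tfrac34\varpi_*\le\varpi(A(\bar\nu_a))-\frac\mu2\le\tfrac54\varpi_*,\qquad a\ge-1 .
\end{equation}
We initialize the critic with $\Theta(W^i_0)$ uniform on $[0,2\pi]$. Then $A(\nu_0)\ge A(\bar\nu_0)>0$.

\subsection{Analysis of One Turn}

Define the mean advance of the phases and the largest deviation from it by
\[
\mathsf a_k=\frac1N\sum_i\big(\Theta(W^i_k)-\Theta(W^i_0)\big),\qquad
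\mathsf D_k=\max_i\big|\Theta(W^i_k)-\Theta(W^i_0)-\mathsf a_k\big| .
\]
Let $k_j$ be the first $k$ with $\mathsf a_k\ge2\pi j$. \emph{Turn $j$} consists of the steps $k_j\le k<k_{j+1}$. During this turn we work with the rescaled neurons $\rho^{-j}\omega^i_k$, whose phases are $\Theta(W_k^i)-2\pi j$.

For $w\ge w(-2\pi)$ we have $\phi(\rho\omega)=\rho^2\phi(\omega)$ and $J(\rho\omega)=\rho J(\omega)$. While they stay in this range, the rescaled neurons follow \eqref{eq:rec} with the same output $Q_k$ and with
\[
\kappa=\rho^{-2j}\kappa_0,\qquad \eps=\eps_j:=\alpha\rho^{2j}/N .
\]
This is Case I for $j=0$ and Case II for $1\le j\le j_N$. Let $\mathcal E_j$ be the corresponding error in Proposition \ref{prop:avg}. Since $\Lambda$ is a constant in Case II and $j_N=O(\log N)$,
\begin{equation}\label{eq:sum}
\sum_{j\le j_N}\sqrt{\mathcal E_j}\le K\eps_*^{1/4}+o(1).
\end{equation}

Let $x(k)$ and $\bar x(k)$ be the root mean square and the maximum of the absolute values of the rescaled output weights. Let $x_j$ and $\bar x_j$ be their values at the start of turn $j$. For a small $\upsilon\in(0,1)$, call a step of turn $j$ \emph{regular} if
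\[
\mathsf a_k-2\pi j\ge-1,\qquad \mathsf D_k\le\upsilon,\qquad \bar x(k)\le\upsilon .
\]
With probability tending to one, $|e_0|\le Y^{1/2}$ and the empirical law of the initial phases is within $\upsilon$ of the uniform law in $\mathcal W_1$. We work on this event. At a regular step the rescaled phases lie in $[-2,4\pi+1]$, inside the range of \eqref{eq:sigma}. The rescaled empirical measure is then within $K\upsilon$ of $\bar\nu_{\mathsf a_k-2\pi j}$. For small $\upsilon$, there is thus a fixed $R$ such that regular steps satisfy the bounds defining $\tau$.

By \eqref{eq:H}, $|J^\top H_\Gamma|\le K|c|$, so the vector in \eqref{eq:F} satisfies $|\mathsf p_k|\le Kx(k)$. The components of $J\mathsf p_k$ are $\psi\cdot\mathsf p_k$ and $c\,\psi'\cdot\mathsf p_k$. Using $cH_\Gamma^c\ge0$ and \eqref{eq:rigid}, at regular steps we get
\begin{equation}\label{eq:reg}
\langle cF^c_k,\nu^N_k\rangle\le\kappa\,\mathsf p_k\cdot Q_k,\qquad cF^c_k\le K|c|\,x(k),\qquad
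\Theta'F^w_k=\varpi(A_k)-\frac\mu2+O(\bar x(k)^2).
\end{equation}
Fix $\upsilon$ so small that, by \eqref{eq:speed}, the last expression lies in $[\varpi_*/2,2\varpi_*]$. Set $T=8\pi/\varpi_*$.

Suppose that turn $j$ starts with a regular step and that $e_{k_j}$ satisfies the hypothesis of Proposition \ref{prop:avg}. Apply that proposition conditionally on $\mathcal F_{k_j}$. Let $\ell_j$ be the earliest of $k_{j+1}$, $k_j+\lfloor T/h^2\rfloor$, and the first irregular step. Outside an event of probability $1/N$, we can use \eqref{eq:test} and \eqref{eq:reg} for $k_j\le\ell\le\ell_j$. We claim that
\begin{gather}
x(\ell)\le x_j+K\sqrt{\mathcal E_j},\qquad \bar x(\ell)\le\bar x_j+K\big(x_j+\sqrt{\mathcal E_j}\big),\label{eq:t1}\\
\mathsf D_\ell\le\mathsf D_{k_j}+K\big(\bar x_j+\sqrt{\mathcal E_j}\big),\label{eq:t2}\\
\tfrac12\varpi_*h^2(\ell-k_j)-K\mathcal E_j\le\mathsf a_\ell-\mathsf a_{k_j}\le2\varpi_*h^2(\ell-k_j)+K\mathcal E_j .\label{eq:t3}
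\end{gather}
For the first bound, take $\varphi=c^2$, average over the neurons, and use $\kappa|Q_k|\le K\kappa_0Y\le K\mathcal E_j$. For the second, take $\varphi=c^2$ for each neuron. The number $\hat x=\max_{k_j\le\ell\le\ell_j}\bar x(\ell)$ then satisfies
\[
\hat x^2\le\bar x_j^2+K\hat x\big(x_j+\sqrt{\mathcal E_j}\big)+K\mathcal E_j,
\]
which gives the bound. For \eqref{eq:t2} and \eqref{eq:t3}, take $\varphi=\Theta$, extended smoothly outside the range in use. The term $\varpi(A_k)-\mu/2$ is common to all neurons, so it cancels in $\mathsf D_\ell$. The constants in \eqref{eq:t1}--\eqref{eq:t3} do not depend on $j$, $c_*$ or $\eps_*$.

\subsection{The Inductive Step}

Suppose that all turns before turn $j$ were completed through regular steps. Passing to the next turn divides the rescaled output weights by $\rho$. So \eqref{eq:t1} gives, for $l<j$,
\[
x_{l+1}\le\rho^{-1}x_l+K\sqrt{\mathcal E_l},\qquad \bar x_{l+1}\le\rho^{-1}\bar x_l+K\big(x_l+\sqrt{\mathcal E_l}\big).
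\]
Sum these inequalities in this order, using $x_0\le\bar x_0\le c_*$ and \eqref{eq:sum}. This gives $\sum_{l\le j}\bar x_l\le K(c_*+\eps_*^{1/4})+o(1)$. By \eqref{eq:t1}, \eqref{eq:t2} and $\mathsf D_0=0$,
\[
\bar x(\ell)+\mathsf D_\ell\le K(c_*+\eps_*^{1/4})+o(1),\qquad k_j\le\ell\le\ell_j .
\]
Choose $c_*$ and $\eps_*$ so small that, for large $N$, the right side is less than $\upsilon$ and the errors $K\mathcal E_j$ in \eqref{eq:t3} are less than $1$. Then $\ell_j$ is not an irregular step. Since $\varpi_*T/2=4\pi$, \eqref{eq:t3} shows that the turn ends before the horizon. Thus $\ell_j=k_{j+1}$, and the next turn starts with a regular step.

One step changes $\mathsf a_k$ by $O(hY)$, so $\mathsf a_{k_j}=2\pi j+o(1)$. By \eqref{eq:t3},
\[
\frac{\pi}{2\varpi_*}\le h^2(k_{j+1}-k_j)\le T .
\]
In particular $k_{j+1}-k_j\ge L$. The second bound in \eqref{eq:a1} then gives $|e_{k_{j+1}}|\le Y^{1/2}\sqrt{\eps_{j+1}}$, where for $j=0$ we use $\iota_{k_1}=o(\sqrt{\eps_0})$ and $\rho>1$. This is the hypothesis of Proposition \ref{prop:avg} for the next turn. By induction, all turns up to $j_N$ are completed, outside a further event of probability $O(N^{-1}\log N)$.

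Finally, let $1\le j\le j_N$. By \eqref{eq:a3}, the average of $|e_k|^2/\eps_j$ over turn $j$ differs from the average of $\tr\Sigma_k$ by $O(\mathcal E_j)$. Equation \eqref{eq:lyap} gives $2\tr(M\Sigma_k)=\tr(SA_k)$. Since $M$ and $S$ are positive definite, $1/K\le\tr\Sigma_k\le K$ at regular steps. Decreasing $\eps_*$ if necessary, we obtain \eqref{eq:growth}. The last assertion of the theorem follows from $\eps_{j_N}>\eps_*/\rho^2$. \qed

\section{Conclusion}

With a constant learning rate and persistent sampling noise, the kernel regime of the critic ends after order $N^{4-2\beta}$ updates. The neurons then follow \eqref{eq:limit}. A larger $\beta$ reduces the fluctuation caused by the initialization, as shown in \cite{gss}, but it also brings this second regime sooner. What happens there depends on the activation. In the limit equation, bounded activations keep the error covariance bounded while the neurons become dormant or saturated. Some Lipschitz activations drive the error of the algorithm back to order one.

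We have not described the algorithm after the last turn in Theorem \ref{thm:loss}, or over unbounded slow times for the standard activations. It also remains open whether a deep network with a standard activation can lose its accuracy in the same way.

\appendix

\section{Uniform Bounds for the Lyapunov Equation}

The first lemma is a finite-dimensional estimate in the spirit of the Kreiss matrix theorem.

\begin{lemma}\label{lem:kreiss}
Let $B$ be an invertible $m\times m$ matrix such that $|z||x|\le K_0|(z+B)x|$ for all $x\in\mathbb C^m$ and $\operatorname{Re}z\ge0$. Then its eigenvalues have positive real part, and
\[
\sup_{t\ge0}|e^{-tB}|+\int_0^\infty|Be^{-tB}|\,dt\le K(m,K_0).
\]
\end{lemma}

\begin{proof}
Let $\lambda$ be an eigenvalue. If $\operatorname{Re}\lambda\le0$, the choice $z=-\lambda$ gives a contradiction. The choice $z=-\mathrm i\operatorname{Im}\lambda$ gives $|\lambda|\le(1+K_0)\operatorname{Re}\lambda$.

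By a unitary change of basis, make $B$ upper triangular with $|\lambda_1|\ge\dots\ge|\lambda_m|$ on the diagonal. Let $B_j$ be the block with indices $j,\dots,m$. The matrix $(I+B_j/|\lambda_j|)^{-1}$ is a block of $(I+B/|\lambda_j|)^{-1}$, so its norm is at most $K_0$. Its determinant has modulus at least $2^{-m}$. Its inverse is therefore bounded, and $|B_j|\le K\operatorname{Re}\lambda_j$.

For a unit vector $x$, put $v(t)=Be^{-tB}x$. Then $\dot v_j=-\lambda_jv_j-\sum_{l>j}B_{jl}v_l$, and both $|v_j(0)|$ and $|B_{jl}|$ are at most $K\operatorname{Re}\lambda_j$. Variation of constants gives
\[
\int_0^\infty|v_j|\,dt\le K\Big(1+\sum_{l>j}\int_0^\infty|v_l|\,dt\Big).
\]
Downward induction on $j$ bounds the integral in the statement. The bound on $e^{-tB}$ follows by integrating its derivative.
\end{proof}

\begin{lemma}\label{lem:lyap}
For positive definite $A$ and positive $g$, equation \eqref{eq:lyap} has a unique solution. It satisfies $0\le\Sigma\le KA$ and $|\Gamma|\le K$, where $K$ depends only on $m$ and $\gamma$. On the set $R^{-1}I\le A\le RI$, both $\Sigma$ and $\Gamma$ are Lipschitz in $A$ with a constant depending only on $m$, $\gamma$ and $R$.
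\end{lemma}

\begin{proof}
We drop the subscript $g$. The matrix $\PP$ is a contraction on $L^2(\pi)$, so
\begin{equation}\label{eq:sector}
|x^*Mx-x^*Dx|\le\gamma\,x^*Dx,\qquad x\in\mathbb C^m .
\end{equation}
Hence $|\arg x^*Mx|\le\arcsin\gamma$. We will use that $|z+z'|\ge\sqrt{1-\gamma^2}\,|z|$ whenever the angle between $z$ and $z'$ is at most $\pi/2+\arcsin\gamma$.

Put $B=MA$. We check the hypothesis of Lemma \ref{lem:kreiss}, with $K_0$ depending only on $\gamma$, for two matrices similar to $B$. The first is $A^{1/2}MA^{1/2}$. Its numerical range lies in the sector above, which gives the hypothesis at once.

The second is $\tilde B=D^{-1/2}BD^{1/2}=\tilde M\tilde A$, where $\tilde M=D^{-1/2}MD^{-1/2}$ and $\tilde A=D^{1/2}AD^{1/2}$. Since $|\tilde M-I|\le\gamma$, the number $x^*\tilde M^{-1}x$ lies in the same sector and has modulus at least $(1-\gamma)|x|^2/4$. Thus, for $\operatorname{Re}z\ge0$,
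\[
\frac{|x|\,|(z+\tilde B)x|}{1-\gamma}\ge\big|z\,x^*\tilde M^{-1}x+x^*\tilde Ax\big|\ge\frac{(1-\gamma)\sqrt{1-\gamma^2}}4\,|z||x|^2 .
\]

In terms of $\hat\Sigma=A^{-1}\Sigma A^{-1}$, equation \eqref{eq:lyap} reads $B\hat\Sigma+\hat\Sigma B^\top=S$. Its unique solution is $\hat\Sigma=\int_0^\infty e^{-tB}Se^{-tB^\top}dt$. Now $0\le S\le(1-\gamma)^{-2}D\le K(M+M^\top)$, and $A^{-1}$ solves the same equation with right side $M+M^\top$. Therefore $0\le\hat\Sigma\le KA^{-1}$, which is the bound on $\Sigma$. Next,
\[
\Gamma=B\hat\Sigma=D^{1/2}\Big(\int_0^\infty\tilde Be^{-t\tilde B}\,D^{-1/2}SD^{-1/2}\,e^{-t\tilde B^\top}dt\Big)D^{1/2},
\]
and Lemma \ref{lem:kreiss} for $\tilde B$ bounds this expression.

Finally, let $A$ and $A'$ lie between $R^{-1}I$ and $RI$, with solutions $\hat\Sigma$ and $\hat\Sigma'$. The difference $X=\hat\Sigma'-\hat\Sigma$ solves
\[
BX+XB^\top=-BE-E^\top B^\top,\qquad E=A^{-1}(A'-A)\hat\Sigma' .
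\]
By the first similarity, the conclusion of Lemma \ref{lem:kreiss} holds for $B$ with a constant depending also on $R$. The integral formula gives $|X|\le K|E|\le K|A'-A|$. Both Lipschitz bounds follow, since $\Sigma=A\hat\Sigma A$ and $\Gamma=MA\hat\Sigma$.
\end{proof}

\section{The Poisson Equation for Slowly Varying Policies}

The decomposition below is standard; see \cite{bmp,lsw,gss}. We include the proof to track the dependence on the exploration rate.

\begin{lemma}\label{lem:poisson}
Consider policies whose entries are at least $\eta\in(0,1]$, and let $\Lambda$ denote a bound of the form $K\eta^{-K}$. Then $\min\pi^g\ge1/\Lambda$, and $\pi^g$ is $\Lambda$-Lipschitz in $g$. Let $\Phi_g(\xi,\xi')$ be bounded and Lipschitz in $g$, with stationary mean $\bar\Phi_g$. Then
\[
\Phi_{g_k}(\xi_k,\xi_{k+1})=\bar\Phi_{g_k}+\mathcal M_k-\Delta G_k+O(\Lambda|\Delta g_k|),
\]
where $G_k$ is $\mathcal F_k$-measurable, $\E[\mathcal M_k|\mathcal F_k]=0$, and $|G_k|+|\mathcal M_k|\le\Lambda$.
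\end{lemma}

\begin{proof}
Let $\PP'_g=(I+\PP_g)/2$, and let $\one$ be the vector of ones. By irreducibility, all entries of $(\PP'_g)^m$ are at least $\eta^m/K$. This bounds $\pi^g$ from below. By Doeblin's contraction, it also shows that
\[
\mathcal Z_g=(I-\PP_g+\one\pi^g)^{-1}=\one\pi^g+\frac12\sum_{j\ge0}\big((\PP'_g)^j-\one\pi^g\big)
\]
has norm at most $\Lambda$. The identities
\[
\pi^{g'}-\pi^g=\pi^{g'}(\PP_{g'}-\PP_g)\mathcal Z_g,\qquad
\mathcal Z_{g'}-\mathcal Z_g=\mathcal Z_{g'}(\mathcal Z_g^{-1}-\mathcal Z_{g'}^{-1})\mathcal Z_g
\]
show that $\pi^g$ and $\mathcal Z_g$ are $\Lambda$-Lipschitz.

Let $\Phi^\circ_g(\xi)=\sum_{\xi'}\PP_g(\xi,\xi')\Phi_g(\xi,\xi')-\bar\Phi_g$ and $\hat\Phi_g=\mathcal Z_g\Phi^\circ_g$, so that $(I-\PP_g)\hat\Phi_g=\Phi^\circ_g$. Set
\[
G_k=\hat\Phi_{g_k}(\xi_k),\qquad
\mathcal M_k=\Phi_{g_k}(\xi_k,\xi_{k+1})-\bar\Phi_{g_k}+\hat\Phi_{g_k}(\xi_{k+1})-\hat\Phi_{g_k}(\xi_k).
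\]
Then $\mathcal M_k$ is a martingale difference. The remainder is $(\hat\Phi_{g_{k+1}}-\hat\Phi_{g_k})(\xi_{k+1})$, which is $O(\Lambda|\Delta g_k|)$.
\end{proof}

\end{document}
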